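# The Number of Receive Antennas Needed by a Compressive Sensing MIMO Radar with an Arbitrary Transmitter

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how many receive antennas a collocated compressive sensing MIMO radar needs to recover $K$ targets on a grid of $N$ points, when its transmit array, waveforms and pulses are arbitrary and fixed. We give three answers. First, without noise, a rank ratio of the transmitter determines the minimum number that identifies every scene, within a factor $O(\log K)$. This factor is sharp up to $\log\log K$. Second, suppose that some $M$-antenna array in a convex aperture has the restricted isometry property (RIP) of order $4K$ with constant $1/100$. Then $O(M\log N\log(1/\varepsilon))$ random antennas, in the aperture enlarged by any fixed factor, recover any fixed scene with relative mean squared error $\varepsilon$, plus a term proportional to the noise energy. Third, consider angle estimation on a uniform grid. One receive array, chosen without knowledge of the transmitter, multiplies the order of uniform stable recovery of every stable transmitter by the number of receive antennas. This holds up to factors $N^{o(1)}$ in the order and in the noise gain.

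**Index Terms**—Collocated MIMO radar, antenna selection, identifiability, restricted isometry property, randomness extractors.

## I. INTRODUCTION

Recovery guarantees for compressive sensing MIMO (CS-MIMO) radars mostly concern particular transmit arrays. The virtual uniform linear array (ULA) is treated in [2], [3]. For $M_t$ random transmit and $M_r$ random receive antennas, a fixed scene is recovered when $M_tM_r$ is of order $K$, up to logarithms [4], [5]. The uniform guarantee of [5] needs order $K^2$. Identifiability with a contiguous sum co-array is studied in [6]. Li and Petropulu [1] analyzed arbitrary arrays and posed a design problem: given the transmit array, find the fewest receive antennas that guarantee recovery. They replaced recovery by a coherence condition and solved a convex relaxation, with no bound on the distance from the optimum. By the Welch bound, their condition forces $M_tM_r$ to be at least of order $\min\{K^2,N_\theta\}$ on a grid of $N_\theta$ angles.

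We study this design problem with recovery itself as the constraint, and with no randomness assumed in the transmitter.

- Theorem 1 determines the minimum number of receive antennas for noise-free identification, within a logarithmic factor, for every transmitter and every finite grid.
- Theorem 2 and Corollary 1 show that random placement recovers any fixed scene stably. It uses only logarithmically more antennas than the smallest array with a small RIP constant, in a slightly larger aperture.
- Theorem 3 gives a guarantee that is both uniform and stable, for angle estimation on a uniform grid. The gain from the receive array is almost linear in $M_r$, whereas the coherence analysis of [5] gives $\sqrt{M_r}$.

We do not obtain one guarantee that is simultaneously uniform, stable and near-optimal for every transmitter. Nor do we prove that the proposed arrays themselves have the RIP.

Section II describes the model. Section III states and proves the results. Section IV solves the example of [1] exactly and shows that a logarithmic loss in Theorem 1 is necessary. Section V concludes.

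## II. SIGNAL MODEL

We use the narrowband far-field model of [1]. Targets lie on a grid of $N\ge4$ delay-angle-Doppler points $(\tau_n,\theta_n,f_n)$. An antenna at the origin observes the $n$-th point through
$$\mathbf a_n=(M_tP)^{-1/2}\,\mathbf D(f_n)\otimes[\mathbf X_{\tau_n}\mathbf v_t(\theta_n)].$$
Here $\mathbf D$ is the Doppler vector of the $P$ pulses, $\mathbf X_\tau$ holds the delayed waveforms, and $\mathbf v_t$ is the transmit steering vector. We call $\mathbf A=[\mathbf a_1,\dots,\mathbf a_N]$ the *transmitter*. The proofs allow $\mathbf A$ to be any complex matrix.

Receive positions $d\in\mathbb R^p$ are measured in wavelengths. For linear arrays $p=1$ and $w(\theta)=\sin\theta$. For planar arrays $p=2$ and $w(\theta)=(\cos\theta,\sin\theta)$. We assume that distinct grid angles have distinct $w$. With $e(x)=e^{j2\pi x}$, put
$$\mathbf E_d=\operatorname{diag}\big(e(\langle d,w(\theta_n)\rangle)\big)_{n}.$$
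A receive array is a list $\mathcal R=(d_1,\dots,d_{M_r})$. A repeated position needs only one physical antenna, whose samples are reused. The normalized measurements of a $K$-sparse scene $\mathbf s$ are
$$\mathbf z=\Psi_{\mathcal R}\mathbf s+\mathbf n,\qquad 
\Psi_{\mathcal R}=\frac1{\sqrt{M_r}}\begin{bmatrix}\mathbf A\mathbf E_{d_1}\\ \vdots\\ \mathbf A\mathbf E_{d_{M_r}}\end{bmatrix}.\tag{1}$$
Translating the array only changes the phases of the columns:
$$\Psi_{\mathcal R+d}=\Psi_{\mathcal R}\mathbf E_d.\tag{2}$$

We write $\delta_k(\Psi)$ for the maximum of $|\|\Psi\mathbf x\|_2^2-1|$ over $k$-sparse unit vectors. The letter $C$ denotes absolute constants, and $\log$ has base 2.

## III. MAIN RESULTS

### A. The Minimum Number for Identifiability

An array *identifies $K$ targets* if $\Psi_{\mathcal R}$ is injective on $K$-sparse vectors. Equivalently, it has no nonzero $2K$-sparse null vector. Let $M_{\rm id}$ be the smallest size of such an array.

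Call a subspace $U\subset\mathbb C^N$ *separable* if it is spanned by vectors that are each supported at a single angle. The projection onto one angle is a linear combination of the $\mathbf E_d$. Hence the separable subspaces are exactly those invariant under all $\mathbf E_d$. Define
$$\gamma=\max_U\frac{\dim U}{\dim \mathbf AU},\qquad r=\max_{|S|\le2K}\operatorname{rank}\mathbf A_S,\tag{3}$$
where $U$ ranges over nonzero separable subspaces supported on at most $2K$ grid points. With one grid point per angle, $\gamma$ is simply the maximum of $|S|/\operatorname{rank}\mathbf A_S$ over $1\le|S|\le2K$.

Although $\gamma$ involves only separable subspaces, it controls all the others.

**Lemma 1:** Let $\gamma<\infty$, and let $U$ be any subspace supported on at most $2K$ grid points. Then $\dim(\mathbf A\mathbf E_dU)\ge(\dim U)/\gamma$ for almost every $d$.

*Proof:* Choose $b\in\mathbb R^p$ such that the numbers $\langle b,w(\theta)\rangle$ are distinct, and order the angles so that these numbers are $\xi_1<\xi_2<\cdots$. Let $U_i$ consist of the vectors of $U$ supported on the first $i$ angles. Build a basis of $U$ by extending bases along $U_1\subset U_2\subset\cdots$.

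For a basis vector $\mathbf u$ added at step $i$, let $\hat{\mathbf u}$ be its restriction to the $i$-th angle. Restriction to that angle has kernel $U_{i-1}$ on $U_i$, so the vectors $\hat{\mathbf u}$ are linearly independent. They span a separable subspace. Thus the vectors $\mathbf A\hat{\mathbf u}$ have rank at least $(\dim U)/\gamma$.

At the complex position $d=-jtb$,
$$e^{-2\pi t\xi_i}\mathbf E_d\mathbf u\to\hat{\mathbf u}\qquad(t\to\infty).$$
Hence some minor of order $\lceil(\dim U)/\gamma\rceil$ of the matrix with columns $\mathbf A\mathbf E_d\mathbf u$ is a nonzero entire function of $d$. Its real zeros have measure zero. ∎

**Theorem 1:** If $\gamma=\infty$, no array identifies $K$ targets. Otherwise
$$\gamma\le M_{\rm id}\le M_0:=\lfloor\gamma\rfloor+\min\{r-1,\lceil\gamma\ln r\rceil\},\tag{4}$$
and almost every array of $M_0$ antennas identifies $K$ targets.

*Proof:* *(i) Lower bound.* If $U$ is separable, every block of $\Psi_{\mathcal R}$ maps $U$ into $\mathbf AU$. Injectivity on $U$ therefore requires $\dim U\le M_r\dim\mathbf AU$.

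For the upper bounds it suffices to treat one support $S$ with $|S|\le2K$, since there are finitely many.

*(ii) The logarithmic bound.* Draw the positions independently from a positive density. Let $\nu_m$ be the dimension of the null space of the first $m$ antennas within $\mathbb C^S$. By Lemma 1, almost surely
$$\nu_{m+1}\le\nu_m-\lceil\nu_m/\gamma\rceil .$$
Since $\mathbb C^S$ is separable, $\nu_0\le\gamma r$. After $\lceil\gamma\ln r\rceil$ steps the dimension is at most $\gamma$. After $\lfloor\gamma\rfloor$ more steps it is zero.

*(iii) The additive bound.* Let $U\subset\mathbb C^S$ be separable. We show by induction on $\dim U$ that almost every array of $\lfloor\gamma\rfloor+r-1$ antennas is injective on $U$. The case $U=0$ is trivial.

Let $V(d)$ be the span of the rows of $\mathbf A\mathbf E_d$, viewed as functionals on $U$. Its dimension is $r'=\dim\mathbf AU$, and $1\le r'\le r$. Put $W(d_1,\dots,d_m)=\sum_iV(d_i)$. By analyticity of minors, $\dim W$ is constant almost everywhere. Consequently so is
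$$c_m=\dim\big(V(d_0)\cap W(d_1,\dots,d_m)\big).$$
The sequence $c_m$ is nondecreasing and bounded by $r'$. Moreover $c_{\lfloor\gamma\rfloor}\ge1$, because otherwise $\lfloor\gamma\rfloor+1$ of the spaces $V(d)$ would form a direct sum of dimension exceeding $\dim U$. Hence there is an $m\le\lfloor\gamma\rfloor+r-1$ with $c_m=c_{m+1}\ge1$.

For this $m$, adding one position to $W$ almost never changes its intersection with $V(d_0)$. Exchanging the positions one at a time gives, almost everywhere,
$$V(d_0)\cap W(d_1,\dots,d_m)=V(d_0)\cap W(d_1',\dots,d_m')\ne0 .$$
Let $I$ be the space of functionals that belong to $W(d_1,\dots,d_m)$ for almost every $(d_1,\dots,d_m)$. By Fubini's theorem, $I\neq0$. By (2) and translation invariance of Lebesgue measure, $I$ is invariant under composition with every $\mathbf E_d$.

The common kernel $U'$ of $I$ is therefore a proper separable subspace of $U$. For almost every array of at least $m$ antennas, the null space within $U$ lies in $U'$. The induction hypothesis for $U'$ finishes the proof. ∎

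*Remark 1:* The two sides of (4) differ by a factor at most $2+\ln(2K)$. In a single range-Doppler cell $r\le M_t$, so $M_{\rm id}=(1+o(1))\gamma$ whenever $\gamma/M_t\to\infty$. The theorem says nothing about conditioning.

With one grid point per angle and unconstrained receive responses, Edmonds' partition theorem [7] gives exactly $\lceil\gamma\rceil$. An antenna has only $p$ free parameters, and Section IV-B shows that this restriction has a cost. Step (iii) adapts the stationarity argument used for secant varieties in [8].

### B. Random Placement Versus the Best RIP Array

In the presence of noise, the relevant parameter of the transmitter is
$$\rho=\max\{\|\mathbf A\mathbf x\|_2^2:\ \|\mathbf x\|_2=1,\ \mathbf x\text{ is }2K\text{-sparse}\}.$$
Applying $\Psi_{\mathcal R}$ to $\mathbf E_{-d_1}\mathbf x$ and keeping only the first block shows that every array satisfies
$$M_r\ge\frac{\rho}{1+\delta_{2K}(\Psi_{\mathcal R})}.\tag{5}$$
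We will match this bound up to logarithms, for the recovery of a fixed scene.

Let $\|\mathbf x\|_{(2K)}$ be the $\ell_2$ norm of the $2K$ largest entries of $\mathbf x$. Its dual norm $\|\cdot\|_\sharp$ is the $2K$-support norm of [9]. We have $\|\mathbf x\|_2\le\|\mathbf x\|_\sharp$, with equality for $2K$-sparse $\mathbf x$.

**Lemma 2:** For independent copies $\mathbf y_1,\dots,\mathbf y_m$ of a bounded random vector $\mathbf y\in\mathbb C^N$,
$$\mathbb E\Big\|\frac1m\sum_i\mathbf y_i-\mathbb E\mathbf y\Big\|_{(2K)}\le C\Big(\frac{\log N}{m}\,\mathbb E\|\mathbf y\|_{(2K)}^2\Big)^{1/2}.$$

*Proof:* Write $\mathbf y=\mathbf y'+\mathbf y''$, where $\mathbf y'$ holds the $2K$ largest entries. Then $\|\mathbf y'\|_2=\|\mathbf y\|_{(2K)}$ and $\sqrt{2K}\|\mathbf y''\|_\infty\le\|\mathbf y\|_{(2K)}$.

The centered average of the $\mathbf y_i'$ has expected $\ell_2$ norm at most $(\mathbb E\|\mathbf y'\|_2^2/m)^{1/2}$. By symmetrization and Hoeffding's inequality, the centered average of the $\mathbf y_i''$ has expected $\ell_\infty$ norm at most $C(m^{-1}\log N\cdot\mathbb E\|\mathbf y''\|_\infty^2)^{1/2}$. Now use $\|\cdot\|_{(2K)}\le\min\{\|\cdot\|_2,\sqrt{2K}\|\cdot\|_\infty\}$. ∎

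Let $\mathcal C$ be a set of candidate positions, either finite or of finite positive volume, and let $d$ be uniform on $\mathcal C$. Call $\mathcal C$ *$\Omega$-feasible* if there is a weight function $0\le\omega\le\Omega$ such that
$$\mathbf Q=\mathbb E\big[\omega(d)\,\mathbf E_d^H\mathbf A^H\mathbf A\mathbf E_d\big]$$
satisfies $|\mathbf x^H\mathbf Q\mathbf x-1|\le1/100$ for all $4K$-sparse unit vectors. For example, if the whole candidate array has this RIP, then $\Omega=1$. Neither the placement nor the decoder needs to know $\omega$.

Draw $J$ groups of $m$ antennas independently and uniformly from $\mathcal C$. Group $i$ gives measurements $\mathbf z_i=\Psi_i\mathbf s+\mathbf n_i$, normalized as in (1). Starting from $\mathbf s_0=\mathbf 0$, solve the convex programs
$$\mathbf u_i\in\arg\min\big\{\|\mathbf u\|_\sharp:\ \|\mathbf z_i-\Psi_i(\mathbf s_{i-1}+\mathbf u)\|_2\le\eta\big\},\tag{6}$$
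breaking ties by least $\ell_2$ norm. Let $\mathbf s_i$ keep the $K$ largest entries of $\mathbf s_{i-1}+\mathbf u_i$.

**Theorem 2:** Let $\mathcal C$ be $\Omega$-feasible and $m\ge C\Omega\rho\log N$. Fix a $K$-sparse $\mathbf s$. Suppose that the noise is independent of the positions and that $\|\mathbf n_i\|_2\le\eta$ for all $i$. Then
$$\mathbb E\|\mathbf s_J-\mathbf s\|_2^2\le2^{-J}\|\mathbf s\|_2^2+520\,\Omega\eta^2.\tag{7}$$

*Proof:* Condition on the noise and on the first $i-1$ groups. Then $\mathbf v=\mathbf s-\mathbf s_{i-1}$ is a fixed $2K$-sparse vector. Let $\hat{\mathbf Q}$ be the empirical version of $\mathbf Q$ over group $i$.

Put $\mathbf y=\omega(d)\mathbf E_d^H\mathbf A^H\mathbf A\mathbf E_d\mathbf v$. By the definition of $\rho$,
$$\|\mathbf y\|_{(2K)}\le\omega(d)\sqrt\rho\,\|\mathbf A\mathbf E_d\mathbf v\|_2 .$$
Therefore $\mathbb E\|\mathbf y\|_{(2K)}^2\le\Omega\rho\,\mathbf v^H\mathbf Q\mathbf v\le1.01\,\Omega\rho\|\mathbf v\|_2^2$. Feasibility also gives $\|(\mathbf I-\mathbf Q)\mathbf v\|_{(2K)}\le0.01\|\mathbf v\|_2$. Lemma 2 and the choice of $m$ yield
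$$\mathbb E\|(\mathbf I-\hat{\mathbf Q})\mathbf v\|_{(2K)}\le0.015\|\mathbf v\|_2.\tag{8}$$

The vector $\mathbf v$ satisfies the constraint in (6), so $\|\mathbf u_i\|_2\le\|\mathbf u_i\|_\sharp\le\|\mathbf v\|_2$. For $\mathbf h=\mathbf v-\mathbf u_i$ it follows that
$$\|\mathbf h\|_2^2\le2\operatorname{Re}\langle\mathbf v,\mathbf h\rangle,\qquad\|\mathbf h\|_\sharp\le2\|\mathbf v\|_2,\qquad\|\Psi_i\mathbf h\|_2\le2\eta .$$
Split $\mathbf v=(\mathbf I-\hat{\mathbf Q})\mathbf v+\hat{\mathbf Q}\mathbf v$. Duality, the Cauchy–Schwarz inequality and $\mathbf h^H\hat{\mathbf Q}\mathbf h\le\Omega\|\Psi_i\mathbf h\|_2^2$ give
$$\|\mathbf h\|_2^2\le4\|(\mathbf I-\hat{\mathbf Q})\mathbf v\|_{(2K)}\|\mathbf v\|_2+4\eta\,(\Omega\,\mathbf v^H\hat{\mathbf Q}\mathbf v)^{1/2}.$$

Since $\mathbf s_i$ is a best $K$-sparse approximation of $\mathbf s-\mathbf h$, we have $\|\mathbf s_i-\mathbf s\|_2\le2\|\mathbf h\|_2$. Taking expectations and using (8),
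$$\mathbb E\|\mathbf s_i-\mathbf s\|_2^2\le0.24\|\mathbf v\|_2^2+16\eta\sqrt{1.01\,\Omega}\,\|\mathbf v\|_2\le\tfrac12\|\mathbf v\|_2^2+260\,\Omega\eta^2 .$$
Iterating proves (7). ∎

**Corollary 1:** Let $\mathcal A\subset\mathbb R^p$ be a convex body and let $a>0$. Suppose that some array $\mathcal R^*$ of $M$ antennas in $\mathcal A$ has $\delta_{4K}(\Psi_{\mathcal R^*})\le1/100$. Then, for a scene and noise as in Theorem 2, (7) holds with
$$\mathcal C=(1+a)\mathcal A,\qquad\Omega=(1+1/a)^p,\qquad m=\lceil C\Omega M\log N\rceil .$$

*Proof:* Add a uniform point of $a\mathcal A$ to an independent uniform element of $\mathcal R^*$. By convexity the sum lies in $\mathcal C$. Let $\omega$ be its density relative to the uniform distribution on $\mathcal C$, so that $\omega\le\Omega$. By (2), $\mathbf x^H\mathbf Q\mathbf x$ is the average of $\|\Psi_{\mathcal R^*}\mathbf E_d\mathbf x\|_2^2$ over $d\in a\mathcal A$. Hence $\mathcal C$ is $\Omega$-feasible. Finally, $\rho\le1.01M$ by (5). ∎

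*Remark 2:* For fixed $a$, relative mean squared error $\varepsilon\le1/2$ costs $O(M\log N\log(1/\varepsilon))$ antennas. The grid may be much finer than the resolution of the receive aperture, and the target phases are arbitrary.

Earlier guarantees for random blocks of measurements [10], [11] use entrywise or $\ell_\infty$-type block coherences, or random signs. Theorem 2 uses $\rho$, which (5) shows to be necessary for the RIP. The use of fresh groups comes from the golfing scheme [12]. Hidden weights and the $\ell_2$-plus-$\ell_\infty$ splitting appear in work on semi-random sparse recovery [13].

### C. One Receive Array for All Transmitters

We now seek a guarantee for all scenes at once. As in the selection problem of [1], consider one range-Doppler cell. Let the values of $\sin\theta$ be $2n/N$ modulo 2, where $n$ ranges over any subset $\Theta\subset\mathbb Z_N$. In this subsection positions are integers in units of half a wavelength. Thus $\mathbf E_d=\operatorname{diag}(e(dn/N))$, and all positions can be reduced to $\{0,\dots,N-1\}$.

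Call a matrix $\mathbf B$ *$(\sigma,\alpha)$-stable* if
$$\|\mathbf x\|_2\le\alpha\|\mathbf B\mathbf x\|_2+\sigma^{-1/2}\|\mathbf x\|_1\quad\text{for all }\mathbf x.\tag{9}$$
This is a form of the robust width property [14]. It implies that $\ell_1$ minimization with noise bound $\eta$ recovers every scene of $K\le\sigma/16$ targets with $\ell_2$ error at most $4\alpha\eta$. Indeed, the error $\mathbf h$ satisfies $\|\mathbf h\|_1\le2\sqrt K\|\mathbf h\|_2$ and $\|\mathbf B\mathbf h\|_2\le2\eta$. The usual splitting into blocks of $k$ entries shows that $\delta_k\le1/2$ implies $(k/8,\sqrt2)$-stability.

The receive array will form beams that divide any scene into parts small enough for the transmitter. Fix a power of two $M$ with $2\le M\le N$, and put
$$\ell=\lceil(\log M)^{1/4}\rceil,\qquad q=2^\ell,\qquad\beta=12\log(2N).$$
For each power of two $B\le M$, put $t=\lfloor(\log B)/(\ell+2)\rfloor$. Then
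$$t\le\ell^3,\qquad B/(4^{t+1}q)\le q^t\le B.\tag{10}$$
The construction has three ingredients.

*(i) Multipliers.* There are integers $u_\zeta$, indexed by $\zeta\in\{0,1\}^\ell$, with the following property. For every nonzero $\Delta\in\mathbb Z_N$, at most $\beta$ of the $q$ numbers $u_\zeta\Delta/N$ lie at distance less than $1/q$ from $\mathbb Z$.

To see this, draw the $u_\zeta$ independently and uniformly from the units modulo $N$. If $\Delta$ has order $N'$, then $u_\zeta\Delta/N$ modulo 1 is a uniform reduced fraction with denominator $N'$. The expected count is therefore at most $2N'/\varphi(N')\le2\log(2N)$, where $\varphi$ is Euler's function. By Chernoff's bound, the count exceeds $\beta$ with probability at most $2^{-\beta}$. A union bound over $\Delta$ proves the claim.

*(ii) Selectors.* There are maps $\pi_1,\dots,\pi_t$ from $\{1,\dots,\ell\}$ to $\{1,\dots,\ell^2\}$ such that
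$$\sum_{i'<i}2^{o(i,i')}\le(i-1)(1+2/\ell),\tag{11}$$
where $o(i,i')$ counts the arguments at which $\pi_i$ and $\pi_{i'}$ agree. Indeed, a uniformly random $\pi_i$ gives $\mathbb E\,2^{o(i,i')}=(1+\ell^{-2})^\ell\le1+2/\ell$, so the maps can be chosen in turn.

*(iii) Low-sidelobe lists.* There is a list $\mathcal E_B$ of $\lceil4(M/B)\ln(8N)\rceil$ positions whose pattern satisfies
$$\chi(\Delta):=\frac1{|\mathcal E_B|}\sum_{d\in\mathcal E_B}e(d\Delta/N),\qquad|\chi(\Delta)|\le\sqrt{B/M}\quad(\Delta\ne0).\tag{12}$$
By Hoeffding's inequality, uniform random positions succeed with probability at least $1/2$.

A *seed* $y$ is a binary $\ell\times\ell^2$ matrix, so there are $2^{\ell^3}$ seeds. Let $y[i]\in\{0,1\}^\ell$ consist of the entries $y_{a,\pi_i(a)}$, $1\le a\le\ell$. Define $h_y:\mathbb Z_N\to\mathbb Z_q^t$ by taking its $i$-th coordinate to be $\lfloor q\,u_{y[i]}n/N+1/2\rfloor$ modulo $q$.

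**Lemma 3:** For every $\mathcal J\subset\mathbb Z_N$ with $|\mathcal J|=B$, the average of $|h_y(\mathcal J)|$ over all seeds is at least $(q/(\beta+1))^t$.

*Proof:* Let $n\in\mathcal J$ and $y$ be independent and uniform, and write $h_y(n)=(Z_1,\dots,Z_t)$. Fix $i$, and condition on the bits of $y$ outside $y[i]$.

For $i'<i$, the value $Z_{i'}$ now depends only on $n$ and on $o(i,i')$ bits of $y[i]$. Let $T(n)$ list these values for all $i'<i$ and all settings of those bits. By (11), the number of possible lists is at most $2^{(i-1)(\ell+2)}\le B/q$. The list $T(n)$ and the seed determine $Z_1,\dots,Z_{i-1}$.

Draw $n'$ uniformly among the elements of $\mathcal J$ with $T(n')=T(n)$. The probability that $n'=n$ equals the number of occurring lists divided by $B$, so it is at most $1/q$. The pair $(n,n')$ is independent of $y[i]$. If $n'\ne n$, property (i) shows that their $i$-th coordinates agree with probability at most $\beta/q$.

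The total probability of agreement is thus at most $(\beta+1)/q$. Shannon entropy is at least collision entropy, so Jensen's inequality gives
$$H(Z_i\mid Z_1,\dots,Z_{i-1},y)\ge H(Z_i\mid T(n),y)\ge\log\frac q{\beta+1}.$$
Sum over $i$ and use $H(h_y(n)\mid y)\le\log\mathbb E_y|h_y(\mathcal J)|$. ∎

Next we realize the cells of $h_y$ by beams. The Fejér kernel
$$F(\xi)=\Big|\frac1q\sum_{m=0}^{q-1}e(m\xi)\Big|^2=\sum_{|m|<q}\frac{q-|m|}{q^2}e(m\xi)$$
satisfies $\sum_{c\in\mathbb Z_q}F(\xi-c/q)=1$. It is at least $4/\pi^2>1/3$ when $|\xi|\le1/(2q)$. For $c\in\mathbb Z_q^t$, let $\mathbf F_c$ be the diagonal matrix with $n$-th entry $\prod_iF(u_{y[i]}n/N-c_i/q)$. These matrices are nonnegative and sum to $\mathbf I$. The $n$-th entry of $\mathbf F_{h_y(n)}$ is at least $3^{-t}$.

Let $\mathcal G_{B,y}$ be the list of the $(2q-1)^t$ positions $\sum_im_iu_{y[i]}$ with all $|m_i|<q$.

**Lemma 4:** For every matrix $\mathbf B$ and vector $\mathbf x$,
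$$\sum_c\|\mathbf B\mathbf F_c\mathbf x\|_2^2\le\frac{2^t}{|\mathcal G_{B,y}|}\sum_{d\in\mathcal G_{B,y}}\|\mathbf B\mathbf E_d\mathbf x\|_2^2 .$$

*Proof:* For $m=(m_1,\dots,m_t)$, let $\mathbf g_m=\mathbf B\mathbf E_d\mathbf x$ at the corresponding position $d$, and let $\hat F_m=\prod_i(q-|m_i|)/q^2$. Then $\mathbf B\mathbf F_c\mathbf x=\sum_m\hat F_me(-m\cdot c/q)\mathbf g_m$. By Parseval's identity, the left side of the claim equals
$$q^t\sum_{a\in\mathbb Z_q^t}\Big\|\sum_{m\equiv a}\hat F_m\mathbf g_m\Big\|_2^2 .$$
In each residue class the $\hat F_m$ sum to $q^{-t}$. The Cauchy–Schwarz inequality bounds the expression by $\sum_m\hat F_m\|\mathbf g_m\|_2^2\le q^{-t}\sum_m\|\mathbf g_m\|_2^2$. ∎

Let $\mathcal R$ be the concatenation, over all $B$ and $y$, of the lists of pairwise sums $\mathcal G_{B,y}+\mathcal E_B$. It depends only on $N$ and $M$. Properties (i)–(iii) can be checked directly, so $\mathcal R$ can be built and certified in expected time polynomial in $N$.

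**Theorem 3:** Let $\Lambda=(\log N)^{C(\log M)^{3/4}}$. The array $\mathcal R$ has at most $\Lambda M$ antennas. For every $\Theta\subset\mathbb Z_N$, every $(\sigma,\alpha)$-stable transmitter on $\Theta$ with $\sigma\ge4$, and every $\mathbf x$,
$$\|\mathbf x\|_2\le\Lambda\Big(\alpha\|\Psi_{\mathcal R}\mathbf x\|_2+\frac{\|\mathbf x\|_1}{\sqrt{\sigma M}}\Big).\tag{13}$$
That is, $\Psi_{\mathcal R}$ is $(\sigma M/\Lambda^2,\Lambda\alpha)$-stable.

*Proof:* Write $\lesssim$ for an inequality up to a factor $(\log N)^{C\ell^3}$, and note that $\ell^3\le8(\log M)^{3/4}$. By (10) and the number of seeds,
$$M\lesssim|\mathcal G_{B,y}|\,|\mathcal E_B|\le|\mathcal R|\lesssim M.\tag{14}$$
Let $k\le|\Theta|$ be a power of two, and let $x_k^*$ be the $k$-th largest modulus among the entries of $\mathbf x$. Put $B=\min\{k,M\}$ and $\mathbf B=\Psi_{\mathcal E_B}$.

*Step 1: a bound within one beam.* We claim that for every vector $\mathbf g$ and every set $I$ with $|I|\le k/B$,
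$$\|\mathbf g_I\|_1\le2\alpha\sqrt{|I|}\,\|\mathbf B\mathbf g\|_2+2\sqrt{\frac k{\sigma M}}\,\|\mathbf g\|_1.\tag{15}$$

Suppose that $k>M$. Some $d\in\mathcal E_B$ satisfies $\|\mathbf A\mathbf E_d\mathbf g\|_2\le\|\mathbf B\mathbf g\|_2$. Apply (9) for $\mathbf A$ to $\mathbf E_d\mathbf g$, and use $\|\mathbf g_I\|_1\le\sqrt{|I|}\|\mathbf g\|_2$.

Suppose that $k\le M$. We may assume $I=\{n_0\}$. Put $g'_n=\chi(n-n_0)g_n$. Then $\mathbf A\mathbf g'$ is the average of $e(-dn_0/N)\mathbf A\mathbf E_d\mathbf g$ over $\mathcal E_B$, so $\|\mathbf A\mathbf g'\|_2\le\|\mathbf B\mathbf g\|_2$. By (9) and (12),
$$|g_{n_0}|\le\alpha\|\mathbf B\mathbf g\|_2+\sigma^{-1/2}\Big(|g_{n_0}|+\sqrt{k/M}\,\|\mathbf g\|_1\Big).$$
Since $\sigma\ge4$, this gives (15).

*Step 2: choice of the seed.* Partition the indices of the $k$ largest entries of $\mathbf x$ into $k/B$ sets of size $B$. By Lemma 3 and (10), there is one seed $y$ for which the sizes of their images under $h_y$ sum to $\gtrsim k$. From each set, retain one index for every cell that the set meets. Let $I_c$ be the set of retained indices in cell $c$. Then
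$$|I_c|\le k/B,\qquad k\lesssim\sum_c|I_c|\le k .$$

*Step 3: summation.* Apply (15) to $\mathbf g=\mathbf F_c\mathbf x$ and $I=I_c$, and sum over $c$. Because $\sum_c\|\mathbf F_c\mathbf x\|_1=\|\mathbf x\|_1$,
$$3^{-t}x_k^*\sum_c|I_c|\le2\alpha\sqrt k\Big(\sum_c\|\mathbf B\mathbf F_c\mathbf x\|_2^2\Big)^{1/2}+2\sqrt{\frac k{\sigma M}}\|\mathbf x\|_1 .$$
Lemma 4 and (14) give $\sum_c\|\mathbf B\mathbf F_c\mathbf x\|_2^2\lesssim\|\Psi_{\mathcal R}\mathbf x\|_2^2$. Hence
$$\sqrt k\,x_k^*\lesssim\alpha\|\Psi_{\mathcal R}\mathbf x\|_2+\frac{\|\mathbf x\|_1}{\sqrt{\sigma M}} .$$
Finally, $\|\mathbf x\|_2^2\le\sum_kk(x_k^*)^2$, where the sum runs over at most $\log(2N)$ powers of two. This proves (13). ∎

*Remark 3:* The overhead $\Lambda$ is always $N^{o(1)}$. It is $M^{o(1)}$ when $\log M/(\log\log N)^4\to\infty$. It is large at practical sizes, so the result is asymptotic.

If $|\Theta|>M_tM_r$, there is a null vector with at most $M_tM_r+1$ nonzero entries. No design is then stable of order greater than $M_tM_r+1$. Theorem 3 is therefore optimal, up to its overhead, for every transmitter with $\sigma\ge M_t/\Lambda$. This includes random transmit arrays with orthogonal waveforms and $M_t\ge(\log N)^C$ [15].

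*Remark 4:* The proof of Lemma 3 is an entropy form of the analysis of Trevisan's extractor [16], with the weak designs of [17]. Lossless condensers were used for Walsh–Hadamard sampling in [18]. Hashing was combined with noise reduction at every scale in [19]. Here the hash is realized by antenna positions, and each beam is resolved by a transmitter that is unknown to the designer.

## IV. TWO EXAMPLES

In both examples $\mathbf A$ is the normalized transmit steering matrix, and positions are again in wavelengths.

### A. The Example of Li and Petropulu

In [1, Section IV], $K=3$, the grid is $\sin\theta=n/1000$ for $0\le n\le150$, and the transmitter is a ULA of 40 antennas with spacing 25. The scheme of [1] selects 30 receive antennas.

Two columns of $\mathbf A$ are equal when their indices agree modulo 40, and are orthogonal otherwise. The largest residue classes have four members, so $\gamma=\rho=4$. By Theorem 1, at least four receive antennas are needed.

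Four are enough. The positions $0,\,6.25,\,12.5,\,18.75$ make all columns of $\Psi_{\mathcal R}$ orthonormal. On the candidate lattice of [1], which has spacing $0.1$, the positions $0,\,6.2,\,12.5,\,18.7$ give coherence $\sin(0.004\pi)<0.013$.

### B. A Logarithmic Loss Is Necessary

Let $k$ be large and $n=\lfloor k/(2\ln k)\rfloor$. Choose primes $p_1<\dots<p_n$ in $[k,2k]$, and put $N=\prod_ip_i$ and $K=\lceil N/2\rceil$. Use the grid
$$\sin\theta=\frac1n\sum_{i=1}^n\frac{a_i}{p_i},\qquad0\le a_i<p_i .$$
Place a transmit antenna at $nt$ for each $t\in\{0,\dots,N-1\}$ that is divisible by some $p_i$.

By the Chinese remainder theorem, $\mathbf A$ consists of rows of the $N$-point Fourier matrix. The orthogonal projection $\Pi$ onto $(\ker\mathbf A)^\perp$ therefore has constant diagonal
$$\mu=1-\prod_i(1-1/p_i)\ge\frac n{4k}.$$
For every $S$ we have $\operatorname{rank}\mathbf A_S=\operatorname{rank}\Pi_{SS}\ge\operatorname{tr}\Pi_{SS}=\mu|S|$. Hence $\gamma\le4k/n$.

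Now take any linear receive array with positions $nd_1,\dots,nd_{M_r}$, where $M_r<k$. For each $i$ there is a nonzero $\mathbf x^{(i)}\in\mathbb C^{p_i}$ with $\sum_ax^{(i)}_ae(d_ma/p_i)=0$ for all $m$. The response of $\mathbf x^{(1)}\otimes\dots\otimes\mathbf x^{(n)}$ at the transmit-receive pair $(t,m)$ is proportional to
$$\prod_i\sum_ax^{(i)}_a\,e\big((t+d_m)a/p_i\big).$$
A factor with $p_i\mid t$ vanishes. The tensor product is thus a nonzero $2K$-sparse null vector, and $M_{\rm id}\ge k$. Since $\ln K$ is of order $k$,
$$\frac{M_{\rm id}}\gamma\ge\frac n4\ge\frac{\ln K}{C\ln\ln K}.$$

## V. CONCLUSIONS

For every transmitter and finite grid, the rank ratio $\gamma$ gives the number of receive antennas needed for noise-free identification, up to a logarithmic factor that is nearly sharp. For stable recovery of a fixed scene, random placement in a slightly larger aperture comes within logarithmic factors of the smallest array with a small RIP constant. On a uniform angular grid, a single receive array multiplies the order of every stable transmitter almost linearly. We leave open whether $\rho\,(\log N)^{O(1)}$ antennas from a candidate array with the RIP can always give the RIP itself.
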